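# Stepwise Searching with False Discovery Control in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ordinary $t$-statistics in a model chosen by stepwise regression when the number of candidate variables $p$ may be far greater than the sample size $n$. Call a model with $k$ variables stable if each of them is significant at level $qk/p$ and no omitted variable is very strongly significant. Under a sparse Riesz condition with arbitrary constants, we prove that all stable models simultaneously obey the asymptotic error bounds of an orthogonal design. In large stable models, the proportion of confidence intervals that miss their targets, and hence of coefficients with a wrong sign, is at most $q+o(1)$. This holds for any search method and any signal strengths, without sample splitting, for model sizes up to $n$ divided by a power of $\log p$. Under the usual condition on the smallest nonzero coefficient, the classical false discovery rate is at most $q+o(1)$. The proofs rest on an entropy bound which shows that each variable merely adjusted for in a test costs $O(\log\log p)$, rather than $2\log p$, in the multiplicity correction.

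*Keywords:* backward deletion, BICP, false coverage proportion, false discovery rate, post-selection inference, sparse Riesz condition, stepwise regression.

## 1 Introduction

A stepwise regression ends with a table of coefficients and $t$-statistics, all of which look significant. The standard advice is to distrust this table. The model was chosen from an enormous number of candidates using the same data, and the statistic of each variable depends on which others were chosen with it. Protecting every coefficient in every model of size $k$ can require a critical value of order $\sqrt k$, even for well-conditioned designs (Berk et al., 2013; Bachoc, Blanchard and Neuvial, 2018).

An, Huang, Yao and Zhang (2008) noticed that the effective number of candidates can be much smaller. An upper bound on sparse eigenvalues limits how many variables can be well correlated with one residual. Hence the number of nearly greedy forward paths does not depend on $p$. They used this to prove selection consistency with their criterion BICP, whose penalty $2\log p$ is a Bonferroni correction for only $p$ tests. With $d$ true variables, their theory requires strong signals, $d\log d=O(\log p)$ and an inflated penalty. For the unadjusted penalty it requires $d\log d=O(\log\log p)$.

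In this paper we ask whether a correction for $p$ tests is enough in general. We show that it is, at the exact nominal level, if errors are counted as a proportion and the model has survived backward deletion. With the critical values of Benjamini and Hochberg (1995), every large model at which a stepwise search can stop has false coverage proportion at most $q+o(1)$. Here a coefficient is compared with its population value in the selected model, as in Berk et al. (2013), and no condition on the signal strength is needed. With strong signals, the false discovery rate relative to the true support is at most $q+o(1)$.

The main difficulty is precision. A union bound over models is too large by a factor $p^k$, while a loss of even a constant factor in a tail probability would destroy the level $q$. We first show that the projections of a fixed vector on all models of size $k$ have metric entropy $O(k\log\log p)$. We then show that nearly every false variable in a stable model is nearly uncorrelated with the rest of the fit. Such a variable can be significant only if its marginal correlation with the noise exceeds the same threshold, and there are only $p$ marginal correlations.

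Penalties of the Benjamini–Hochberg type were analyzed for orthogonal designs by Abramovich et al. (2006). Benjamini and Gavrilov (2009) proposed them for stepwise regression and studied correlated designs by simulation. To our knowledge, their error control has not been proved for general correlated designs. The convex analogue SLOPE controls the false discovery rate for orthogonal designs (Bogdan et al., 2015), with asymptotic results for independent Gaussian regressors (Kos and Bogdan, 2020).

Other methods replace the ordinary statistics. Knockoffs require $n\ge p$, a split of the sample, or knowledge of the law of the design (Barber and Candès, 2015, 2019; Candès et al., 2018). The debiased Lasso has been used under sparsity conditions of the type $d\ll\sqrt n$ (Javanmard and Javadi, 2019). Conditional methods are tied to a specified search (Tibshirani et al., 2016). Our results concern fixed designs and unmodified $t$-statistics, and hold for all searches at once.

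Section 2 describes the procedure and the entropy bound. Section 3 gives two examples, and Section 4 the main results. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Consider
$$y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $\sigma$ is unknown and $X=(x_1,\dots,x_p)$ is deterministic with $\|x_j\|=1$. Let $I=\{j:\beta_j\ne0\}$ and $d=|I|$. Limits are taken as $p\to\infty$, and we write
$$\ell=\log p,\qquad L=\log\log p.$$

Let $\phi_{\min}(J)$ and $\phi_{\max}(J)$ be the extreme eigenvalues of $X_J'X_J$, and let $s\ge1$ bound the size of the models considered. We assume the following form of the sparse Riesz condition of Zhang and Huang (2008). For fixed $0<c_*\le 1\le c^*<\infty$ and $0<\gamma<1$,
$$\min_{|J|\le3s}\phi_{\min}(J)\ge c_*,\qquad \max_{|J|\le s\ell^7}\phi_{\max}(J)\le c^*,\qquad s\le p^{1-\gamma}.\tag{2}$$
The ratio $c^*/c_*$ is arbitrary.

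### 2.2 Algorithm

Let $P_J$ be the projection on the span of $X_J$, and put $P_J^\perp=I_n-P_J$, $\mathrm{RSS}(J)=\|P_J^\perp y\|^2$ and $\hat\sigma_J^2=\mathrm{RSS}(J)/(n-|J|)$. Define $\hat\beta_J$ and $b_J$ by $P_Jy=X_J\hat\beta_J$ and $P_J\mu=X_Jb_J$. For $j\in J$, put
$$u_{j,J}=\frac{P^\perp_{J\setminus\{j\}}x_j}{\|P^\perp_{J\setminus\{j\}}x_j\|},\qquad T_{j,J}=\frac{u_{j,J}'y}{\hat\sigma_J},\qquad \zeta_{j,J}=\frac{u_{j,J}'\varepsilon}{\sigma}.$$
Then $\hat\beta_{j,J}=u_{j,J}'y/u_{j,J}'x_j$. Its usual $t$-statistic is $T_{j,J}$, and $\zeta_{j,J}$ is its standardized error as an estimator of $b_{j,J}$.

Fix $q\in(0,1)$ and let $\lambda_k=\Phi^{-1}(1-qk/(2p))$. We use the search of Efroymson (1960) with these critical values.

1. Start with $J=\emptyset$. Throughout, $k=|J|$.
2. *Backward deletion.* While $\min_{j\in J}|T_{j,J}|<\lambda_k$, delete the minimizing variable.
3. *Forward addition.* If $\max_{i\notin J}|T_{i,J\cup\{i\}}|\ge\lambda_{k+1}$, add the maximizing variable and return to 2. Otherwise stop.

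Each deletion decreases, and no addition increases, the criterion
$$\mathrm{Crit}(J)=\log\mathrm{RSS}(J)+\sum_{i=1}^{|J|}\log\{1+\lambda_i^2/(n-i)\}.\tag{3}$$

Our error bounds use only two properties of the final model. Fix any $M\ge3$. A model $J$ with $k=|J|\le s$ is *stable* if
$$|T_{j,J}|\ge\lambda_k\quad\text{for all }j\in J,\tag{4}$$
$$\mathrm{RSS}(J)-\mathrm{RSS}(J\cup\{i\})\le M\hat\sigma_J^2\log p\quad\text{for all }i\notin J.\tag{5}$$
Following Benjamini and Yekutieli (2005), attach to each $j\in J$ the open interval
$$\hat\beta_{j,J}\pm\lambda_k\,\hat\sigma_J/(u_{j,J}'x_j).\tag{6}$$
Let $V(J)$ be the number of these intervals that miss $b_{j,J}$. The false coverage and false discovery proportions are
$$\mathrm{FCP}(J)=\frac{V(J)}{|J|\vee1},\qquad \mathrm{FDP}(J)=\frac{|J\setminus I|}{|J|\vee1}.$$

**Remark 1.** (i) Stability can be checked from the data. For large $p$, every model of size at most $s$ that is a local minimum of (3), under single additions and deletions, is stable. This covers stepwise searches from any starting model and best subset selection, whenever they end within the size bound.

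(ii) Under (4), the intervals (6) exclude zero. So $V(J)$ counts, among others, every selected variable for which $b_{j,J}$ is zero or has the opposite sign to $\hat\beta_{j,J}$.

### 2.3 The cost of adjustment: heuristics

For $R\subset J$, let
$$Q(R,J)=\|(P_J-P_{J\setminus R})\varepsilon\|^2/\sigma^2.$$
This is the noise in the test of the variables $R$ after adjustment for $J\setminus R$. A union bound charges about $2\log p$ for every member of $J$. The next theorem charges that price only for the variables being tested.

**Theorem 1.** *Suppose (2) holds and $p$ is large. There is a constant $C$, depending only on $c_*$ and $c^*$, with the following properties.*

*(i) Let $1\le k\le2s$, and let $\mathscr R$ be a deterministic nonempty family of sets. With probability at least $1-2\ell^{-k}$,*
$$Q(R,J)\le2\log|\mathscr R|+CkL\quad\text{for all }R\in\mathscr R,\ J\supset R,\ |J|\le k.\tag{7}$$

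*(ii) Let $0<\eta\le1$. With probability $1-O(1/\ell)$, every $J$ with $1\le k=|J|\le s$ satisfies*
$$\#\{j\in J:\zeta_{j,J}^2\ge2\log(p/k)+\eta\ell\}\le CkL/(\eta^2\ell).$$

Part (ii) says that, after completely arbitrary selection, the orthogonal critical value is correct to first order for all but a vanishing fraction of the coefficients.

The exact level needs more. A null variable can improve its $t$-statistic by being paired with the most favorable of its correlated neighbors. In a stable model, however, that neighbor must be significant too. If the neighbor owes its significance to noise, two large errors have occurred side by side, which is rare. If it owes it to the signal, the pair lies in a set far smaller than $\{1,\dots,p\}$, where errors as large as $\lambda_k$ are again rare. This is why backward deletion restores the nominal level.

## 3 Examples

**Example 1.** Let the rows of the design be independent $N(0,\Sigma)$ vectors, with the eigenvalues of $\Sigma$ bounded away from zero and infinity, and normalize the columns. Then (2) holds with probability tending to one if $s\le p^{1-\gamma}$ and $s\log^8p=o(n)$; see Zhang and Huang (2008). The matrix $\Sigma$ is unknown and need not have a sparse inverse or satisfy an irrepresentable condition. Condition (2) also holds for every design with bounded condition number and every $s\le p^{1-\gamma}$.

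**Example 2.** The intervals (6) are not valid after arbitrary selection. Let $\mu=0$, and let the columns form mutually orthogonal blocks of a fixed size $m>1+1/q$, with correlation $1/2$ within blocks. Let $k\le s$ be even, with $k\to\infty$.

The $m(m-1)$ standard normal variables $\zeta_{j,\{i,j\}}$ of a block have correlations bounded away from $\pm1$. Hence the probability that one of them exceeds $\lambda_k+1/\ell$ in absolute value is $(1+o(1))m(m-1)qk/p$. There are $p/m$ independent blocks, so with probability tending to one this happens in at least $k/2$ of them. Take one such pair from each of $k/2$ blocks. Since $\hat\sigma_J/\sigma=1+O(\ell^{-2})$ by (15) below, the resulting model has $\mathrm{FCP}(J)\ge1/2$, however small $q$ is.

## 4 Main theoretical results

Let $\mathscr S$ be the random collection of stable models, with a maximum over an empty collection taken to be zero. Define
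$$z_j=x_j'\varepsilon/\sigma,\qquad N_k=\#\{j\le p:|z_j|\ge\lambda_k-3/\ell\}.$$
The count $N_k$ involves no model, and $EN_k=(1+o(1))qk$. We use the following conditions.

**C1** (Design) Condition (2) holds.

**C2** (Sparsity) $d\le s$.

**C3** (Signal strength, for Theorem 3 only) $\min_{j\in I}|\beta_j|\ge M_0\sigma\sqrt{\log p}$, where $M_0$ is a sufficiently large constant depending on $c_*$, $c^*$ and $M$.

For columns of length $\sqrt n$, C3 is the usual bound of order $\sigma\sqrt{(\log p)/n}$.

**Theorem 2.** *Suppose C1 and C2 hold. There is a constant $C$ such that, with probability tending to one,*
$$V(J)\le N_{|J|}+C|J|\frac{(\log\log p)^2}{\log p}\quad\text{for all nonempty }J\in\mathscr S.\tag{8}$$
*Consequently, for every $\delta>0$ and every sequence $k_p\to\infty$,*
$$P\Big\{\max_{J\in\mathscr S,\ |J|\ge k_p}\mathrm{FCP}(J)\le q+\delta\Big\}\to1.\tag{9}$$
*Without a lower bound on the model size, for every $x>0$,*
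$$\limsup P\Big\{\max_{J\in\mathscr S}\mathrm{FCP}(J)\ge x\Big\}\le\frac qx,\qquad \limsup E\max_{J\in\mathscr S}\mathrm{FCP}(J)\le q+q\log\frac1q.\tag{10}$$

**Theorem 3.** *Suppose C1–C3 hold, with $d=0$ allowed. Then*
$$\limsup E\max_{J\in\mathscr S}\mathrm{FDP}(J)\le q.\tag{11}$$
*Moreover, with probability tending to one, $|I\setminus J|\le C|J|L/\ell$ for all $J\in\mathscr S$.*

**Remark 2.** (i) For orthogonal columns and known $\sigma$, the Benjamini–Hochberg procedure has false discovery rate $q(1-d/p)$. Thus (9) and (11) lose nothing asymptotically to the correlations or to the search.

(ii) Condition (4) is the self-consistency condition of Blanchard and Roquain (2008), except that here the $p$-values change with the selected set. The bound $q+q\log(1/q)$ is the one known for arbitrary self-consistent selections from fixed independent $p$-values (Su, 2018).

(iii) Without C3, a null variable may stand in for omitted true variables and have a large coefficient $b_{j,J}$. Theorem 2 does not count this as an error.

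(iv) The results are asymptotic, and the remainder in (8) decreases slowly. We have not optimized the power of $\ell$ in (2).

The search of Section 2.2 does end within the size bound.

**Theorem 4.** *Suppose C1 holds, $s\ge(d+1)\ell^2$ and $\log(1+\|\mu\|/\sigma)=O(\ell)$. With probability tending to one, the search never reaches size $s$ and ends at a stable model.*

The same method applies to the unadjusted criterion of An et al. (2008),
$$\mathrm{BICP}(J)=\log\{\mathrm{RSS}(J)/n\}+2|J|(\log p)/n.$$
It shows that backward deletion with this criterion cannot stop at an overfitted model, with no restriction on $d$ beyond C2.

**Theorem 5.** *Suppose C1 and C2 hold. With probability tending to one, every $J\supsetneq I$ with $|J|\le s$ contains a variable outside $I$ whose deletion decreases* BICP.

## 5 Appendix

We introduce lemmas as they are needed. Take $\sigma=1$ and $p$ large. Constants $C,c>0$ may change from line to line and depend only on the fixed parameters. Except in the proof of Theorem 5, the lower bound in (2) is used only for $|J|\le2s$.

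We begin with four elementary facts. First, for $|J|\le2s$ and any vector $g$,
$$c_*\|P_Jg\|^2\le\sum_{j\in J}(x_j'g)^2\le c^*\|P_Jg\|^2.\tag{12}$$

Second, the upper bound holds for $|J|\le s\ell^7$. Hence
$$\#\{j:|x_j'g|\ge h\}\le c^*\|g\|^2/h^2\quad\text{whenever }c^*\|g\|^2/h^2\le s\ell^7-1.\tag{13}$$
This is the counting argument in Lemma 2 of An et al. (2008).

Third, let $B_1,\dots,B_m$ be disjoint subsets of $J$ of size at most two, and let $w_a$ be a unit vector in the range of $P_J-P_{J\setminus B_a}$. Since $x_j'w_a=0$ for $j\in J\setminus B_a$, (12) and duality give
$$\Big\|\sum_a\alpha_aw_a\Big\|^2\le\frac2{c_*}\sum_a\alpha_a^2,\qquad \sum_a(w_a'g)^2\le\frac2{c_*}\|g\|^2.\tag{14}$$
In particular, $\sum_{j\in R}\zeta_{j,J}^2\le(2/c_*)Q(R,J)$.

Fourth, taking traces in (2) gives $n\ge cs\ell^7$. By chi-square tail bounds, with probability tending to one,
$$\big|\|\varepsilon\|^2/n-1\big|\le\ell^{-3},\qquad \|P_J\varepsilon\|^2\le C|J|\ell\quad\text{for all }|J|\le2s.\tag{15}$$
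For a given $k$, the bound $\max_{|J|\le k}\|P_J\varepsilon\|^2\le Ck\ell$ fails with probability at most $p^{-k}$.

**Lemma 1.** *Let $1\le k\le2s$ and $f\in\mathbb R^n$.*

*(i) Let $|J|\le k$ and $A_0\subset A_1\subset\dots\subset J$. Suppose that $|x_j'P_{A_t}^\perp f|\le h$ for all $t$ and all $j\in J\setminus A_{t+1}$. Then $e_t=\|P_Jf-P_{A_t}f\|^2$ satisfies*
$$e_t\le(1-c_*/c^*)^te_0+kh^2/c_*.$$

*(ii) There is a family $\mathscr A(f)$ of at most $e^{CkL}$ sets such that every $J$ with $|J|\le k$ contains some $A\in\mathscr A(f)$ with $\|P_Jf-P_Af\|\le\|f\|/\ell$.*

**Proof of Lemma 1.** Put $g=P_Jf-P_{A_t}f$. Then $x_j'g=x_j'P_{A_t}^\perp f$ for $j\in J$, and $\|P_{A_{t+1}}g\|^2=e_t-e_{t+1}$. By (12),
$$c_*e_t\le c^*(e_t-e_{t+1})+kh^2.$$
Iterating gives (i).

For (ii), assume $f\neq0$. Take $h^2=c_*\|f\|^2/(2k\ell^2)$ and $A_0=\emptyset$. Obtain $A_{t+1}$ from $A_t$ by adding all members of $J$ in the list
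$$\{j:|x_j'P_{A_t}^\perp f|\ge h\}.$$
By (i), $t^*=O(L)$ rounds give the required accuracy. Each list is determined by $A_t$ and has at most $m=\lceil Ck\ell^2\rceil$ entries by (13). Recording the round and list position of each added variable encodes $A_{t^*}$ as a subset, of size at most $k$, of a set with $t^*m$ elements. There are at most $(et^*m/k)^k\le e^{CkL}$ such subsets. □

**Proof of Theorem 1(i).** We may discard members of $\mathscr R$ with more than $k$ elements, so that $\log|\mathscr R|\le2k\ell$. A unit vector in the range of $P_J-P_{J\setminus R}$ has the form
$$w=P_{J\setminus R}^\perp X_Rv,\qquad\|v\|\le c_*^{-1/2}.$$
Choose $\bar v$ within $1/\ell$ of $v$ from a fixed net of size $(C\ell)^k$, and put $f=X_R\bar v$. Apply Lemma 1(ii) to $f$ and $J\setminus R$, and set $\bar w=P_A^\perp f$.

Then $\|w-\bar w\|\le C/\ell$, and $w-\bar w$ lies in the span of $X_J$. The vector $\bar w$ belongs to a deterministic set of size at most $|\mathscr R|e^{CkL}$. A union bound over this set and the bound on $\|P_J\varepsilon\|$ give, with probability at least $1-2\ell^{-k}$,
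$$w'\varepsilon\le(1+C/\ell)\sqrt{2\log|\mathscr R|+CkL}+C\sqrt{k/\ell}$$
for all $R$, $J$ and $w$. Maximize over $w$ and square. The additional terms are $O(k)$, which proves (7). □

**Lemma 2.** *Let $1\le k\le s$, $k\le K\le p^2$ and $0<\eta\le1$. Let $\mathscr B$ be a deterministic family of at most $K$ sets, each of size at most two. With probability at least $1-2k\ell^{-k}$, no $J$ of size $k$ contains more than $CkL/(\eta^2\ell)$ disjoint sets $B\in\mathscr B$ with*
$$Q(B,J)\ge a^2:=2\log(K/k)+\eta\ell.$$

**Proof of Lemma 2.** For each $r\le k$, apply (7) to the unions of $r$ members of $\mathscr B$. Since $r\log(ek/r)\le k$, with the stated probability every such union $R\subset J$ satisfies
$$Q(R,J)\le2r\log(K/k)+CkL.\tag{16}$$

Suppose $J$ contains $m\ge1$ sets as in the lemma. Choose unit vectors $w_1,\dots,w_m$ as in (14), with $w_i'\varepsilon\ge a$. Let $\theta=c_*\eta/40$ and $r=\lceil\theta m\rceil$. For a uniformly random $r$-subset $U$ of $\{1,\dots,m\}$, (14) gives
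$$E\Big\|\sum_{i\in U}w_i\Big\|^2\le r+\frac{r(r-1)}{m(m-1)}\frac{2m}{c_*}\le r\Big(1+\frac{\eta}{10}\Big),$$
where the second term is absent if $r=1$. Fix a subset attaining this bound, and let $R$ be the corresponding union. As $a^2\le5\ell$,
$$Q(R,J)\ge ra^2/(1+\eta/10)\ge2r\log(K/k)+r\eta\ell/2.$$
By (16), $r\le CkL/(\eta\ell)$. Finally, $m\le r/\theta$. □

**Proof of Theorem 1(ii).** Apply Lemma 2 to all singletons and sum the failure probabilities over $k$. □

We now separate large correlations from small ones. Write $G_{ij}=x_i'x_j$, and call distinct $i,j$ *adjacent* if $|G_{ij}|\ge\ell^{-3}$. By (13), each index is adjacent to at most $c^*\ell^6$ others. Let $\Gamma(U)$ consist of $U$ and all indices adjacent to a member of $U$. The next lemma locates the variables on which many small correlations add up. It uses Maurey's sampling argument (Pisier, 1981), in the spirit of the container method (Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015).

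**Lemma 3.** *Fix $C_0$ and let $1\le k\le s$. There is a deterministic family $\mathscr W$ of at most $e^{CkL}$ sets, each of size at most $k\ell^5$, with the following property. Let $|U|\le2k$, and let $v$ be supported in $U$ with $\|v\|^2\le C_0k\ell$. Then some $W\in\mathscr W$ contains every $j\in U$ that is adjacent to no member of $\mathrm{supp}(v)$ and satisfies*
$$\Big|\sum_{i\ne j}G_{ji}v_i\Big|>1/\ell.$$

**Proof of Lemma 3.** Let $B$ be the set of such $j$. The set $U_1=\{i:|v_i|>\ell\}$ has at most $C_0k/\ell$ elements. Define a random vector by $\hat v_i=v_i$ on $U_1$ and $\hat v_i=\ell\xi_iv_i$ elsewhere, where the $\xi_i$ are independent Bernoulli variables with mean $1/\ell$.

For $j\in B\setminus U_1$, let $Z=\sum_{i\ne j}G_{ji}\hat v_i$ have mean $m$ and variance $\omega$. We have $|m|>1/\ell$, and each centered summand is bounded by $\ell^{-3}\ell^2\le|m|$. Therefore
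$$EZ^4\le8(m^4+3\omega^2+m^2\omega)\le24(EZ^2)^2.$$
The Paley–Zygmund inequality gives $P\{|Z|\ge1/(2\ell)\}\ge9/384$. Also $x_j'X\hat v=Z$ when $\xi_j=0$, and $\xi_j$ is independent of $Z$. Thus
$$P\{|x_j'X\hat v|\ge1/(2\ell)\}\ge1/50.$$
By Markov's inequality, with probability at least $0.99$,
$$|\mathrm{supp}(\hat v)|\le Ck/\ell,\qquad\|\hat v\|^2\le Ck\ell^2.\tag{17}$$

Say that $\hat v$ captures $j$ if both events occur. This has probability at least $1/100$. With $\lceil100\log(2\ell)\rceil$ independent copies of $\hat v$, the expected number of uncaptured members of $B\setminus U_1$ is at most $k/\ell$. Fix a realization attaining this bound.

Every vector satisfying (17) has an approximation $\bar v$, with $\|X(\hat v-\bar v)\|\le1/(4\ell)$, in a deterministic net of size $(Cp\sqrt k\,\ell^2)^{Ck/\ell}\le e^{Ck}$. The indices it captures lie in
$$\{j:|x_j'X\bar v|\ge1/(4\ell)\},$$
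which has at most $Ck\ell^4$ elements by (13). Hence $B$ is covered by $O(L)$ such sets and one set of size at most $Ck/\ell$. Let $\mathscr W$ consist of all unions of this form. □

The following lemma is the core of the argument. For a constant $C_1$, let $\mathscr D_k$ be the deterministic class of models $J$ of size $k$ such that
$$\|P_J^\perp\mu\|^2\le C_1s\ell,\qquad\max_{|B|\le k}\sum_{i\in B}(x_i'P_J^\perp\mu)^2\le C_1k\ell.\tag{18}$$

**Lemma 4.** *Let $a_k>0$ satisfy $2\log(p/k)-o(\ell)\le a_k^2\le3\ell$ uniformly in $k\le s$. Put $\delta_0=c_*\gamma/100$ and*
$$H(J)=\{j\in J:|\zeta_{j,J}|\ge(1-\delta_0)a_{|J|}\}.$$
*With probability tending to one, for all $1\le k\le s$ and all $J\in\mathscr D_k$ with*
$$\min_{j\in J}|u_{j,J}'y|\ge a_k-1/\ell,\tag{19}$$
*we have*
$$|H(J)|\le\#\{j:|z_j|\ge a_k-3/\ell\}+CkL^2/\ell.\tag{20}$$

**Proof of Lemma 4.** Work on the event (15) and fix $k$. We shall apply Theorem 1(i) and Lemma 2 to three deterministic families. The failure probability is $O(k\ell^{-k})$, which sums over $k$ to $O(1/\ell)$. Write $H=H(J)$ and $a=(1-\delta_0)a_k$, so that
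$$a^2\ge2\log(p/k)-0.07c_*\gamma\ell\ge\gamma\ell.\tag{21}$$

*Step 1. A fixed reference model.* We may assume $\mathscr D_k\ne\emptyset$. Fix $S\in\mathscr D_k$ and put $\nu=P_S^\perp\mu$. For $J\in\mathscr D_k$, (12) and (18) show that both $P_J\mu$ and $P_S\mu$ are within $C\sqrt{k\ell}$ of $P_{J\cup S}\mu$. Hence $P_J\mu-P_S\mu=Xv$, with $v$ supported in $J\cup S$ and $\|v\|^2\le Ck\ell$.

On $J\setminus S$ the vector $v$ equals $b_J$. So $P_J\mu$ is within $C\sqrt{k\ell}$ of the span of $X_{J\cap S}$. It follows that
$$\|P_J\mu-P_A\mu\|^2+\|P_A\mu-P_S\mu\|^2\le Ck\ell\quad\text{if }J\cap S\subset A\subset J.\tag{22}$$

Define deterministic sets
$$F_0=S\cup\{j:|x_j'\nu|\ge1/\ell\},\qquad F_{t+1}=\Gamma(F_t).$$
By (13) and (18), $|F_0|\le Cs\ell^3$. Thus $|F_t|\le se^{CL^2}\le p^{1-\gamma/2}$ for $t=O(L)$.

*Step 2. Locating the signal in $J$.* We construct sets $W_t$, starting from $W_0=\emptyset$, and put $A_t=J\cap(F_t\cup W_t)$. By (22),
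$$P_{A_t}^\perp\mu=\nu-Xv^{(t)},\qquad\mathrm{supp}(v^{(t)})\subset A_t\cup S,\qquad\|v^{(t)}\|^2\le Ck\ell.$$
Let $W^{(t)}\in\mathscr W$ be given by Lemma 3 for $v^{(t)}$ and $U=J\cup S$. Put $W_{t+1}=\Gamma(W_t)\cup W^{(t)}$.

An index $j\in J\setminus A_{t+1}$ lies outside $F_0$, $W^{(t)}$ and $\Gamma(A_t\cup S)$. Hence $|x_j'P_{A_t}^\perp\mu|\le2/\ell$. By Lemma 1(i) and (22), there is a deterministic $t^*=O(L)$ such that $A=A_{t^*}$ satisfies $\|P_J\mu-P_A\mu\|^2\le k$.

For $j\in J\setminus A$ we have $u_{j,J}'\mu=u_{j,J}'(P_J\mu-P_A\mu)$. By (14), the set
$$Y_1=\{j\in J\setminus A:|u_{j,J}'\mu|>\delta_0a_k/2\}$$
has at most $Ck/\ell$ elements. By (19), every other member of $J\setminus A$ lies in $H$. Thus
$$J\subset A\cup Y_1\cup H.\tag{23}$$

*Step 3. Adjacent large errors.* For distinct $i,j\in J$,
$$\|u_{j,J}\pm u_{i,J}\|^2\ge(x_j'u_{j,J})^2\ge c_*.$$
By the parallelogram law, both squared norms are also at most $4-c_*$. So for $i,j\in H$, (21) gives
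$$Q(\{i,j\},J)\ge\frac{4a^2}{4-c_*}\ge a^2+\frac{c_*a^2}4\ge2\log(p/k)+0.18c_*\gamma\ell.$$

Apply Lemma 2 to the adjacent pairs, with $K=p\ell^7$ and $\eta=c_*\gamma/10$. Let $Y_2$ be the union of a maximal collection of disjoint adjacent pairs in $H$. Then $|Y_2|\le CkL/\ell$, and every adjacent pair in $H$ meets $Y_2$.

*Step 4. Removing the exceptional variables.* Write $P_Jy-P_S\mu=Xv^*$, with $v^*$ supported in $J\cup S$. By (15) and (22), $\|v^*\|^2\le Ck\ell$. Let $W^*$ be given by Lemma 3 for $v^*$, and put
$$W=\Gamma(W_{t^*}\cup Y_1\cup Y_2)\cup W^*.$$

The set $W$ is determined by $O(L)$ members of $\mathscr W$ and one set of size at most $CkL/\ell$. It therefore ranges over a deterministic family of size $e^{CkL^2}$, and $|W|\le ke^{CL^2}$. Consequently $J\cap W$ also ranges over a deterministic family of size $e^{CkL^2}$. By (7) and (14),
$$\sum_{j\in J\cap W}\zeta_{j,J}^2\le CkL^2,\qquad\text{so}\qquad|H\cap W|\le CkL^2/\ell.$$
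Next apply Lemma 2 to the singletons in $F_{t^*+1}$, with $K=p^{1-\gamma/2}$ and $\eta=\gamma/2$. By (21),
$$|H\cap F_{t^*+1}|\le CkL/\ell.$$

*Step 5. Reduction to marginal statistics.* Let $j\in H\setminus(W\cup F_{t^*+1})$. By construction, $j$ is adjacent to no member of $S\cup A\cup Y_1$. It is adjacent to no member of $H$ either, since otherwise $j\in\Gamma(Y_2)$. By (23), it is adjacent to no member of $J\cup S$. As $j\notin W^*$,
$$|x_j'Xv^*-v_j^*|\le1/\ell.$$

The normal equations give $x_j'Xv^*=z_j+x_j'\nu$, and $|x_j'\nu|<1/\ell$. Since $j\notin S$, (19) gives
$$|v_j^*|=|\hat\beta_{j,J}|\ge|u_{j,J}'y|\ge a_k-1/\ell.$$
Therefore $|z_j|\ge a_k-3/\ell$. Together with Step 4, this proves (20). □

It remains to count the marginal exceedances. The argument is the standard one for weakly dependent Gaussian variables; compare Berman (1964).

**Lemma 5.** *For every $\delta>0$,*
$$\lim_{k_0\to\infty}\limsup_{p\to\infty}P\Big\{\max_{k_0\le k\le s}N_k/k>q+\delta\Big\}=0.$$
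*For fixed $k_0$, $(N_k)_{k\le k_0}$ converges in distribution to $(\Pi(k))_{k\le k_0}$, where $\Pi$ is a Poisson process of rate $q$.*

**Proof of Lemma 5.** Normal tail estimates give $\lambda_k^2=2\log(p/k)+O(L)$. With $h_k=\lambda_k-3/\ell$, they also give
$$\pi_k:=P\{|z_j|\ge h_k\}=(qk/p)\{1+O(\ell^{-1/2})\}.$$
For $i\ne j$ we have $\mathrm{Var}(z_i\pm z_j)\le4-2c_*$. Since $h_k^2\ge\gamma\ell$,
$$P\{|z_i|\wedge|z_j|\ge h_k\}\le2e^{-h_k^2/(2-c_*)}\le\pi_kp^{-c}.\tag{24}$$

Consider a fixed number $r$ of distinct indices containing at most one adjacent pair. Set the correlations of the nonadjacent pairs to zero. The new covariance matrix has eigenvalues at least $c_*$ and differs from the old one by $O(\ell^{-3})$. Hence the two densities have ratio $1+O(\ell^{-2})$ on the cube $\max_j|z_j|\le\sqrt{6r\ell}$. Outside this cube, both have mass $O(p^{-3r})$.

With $r=2$, this comparison and (24) give
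$$\mathrm{Var}(N_k)\le Ck+Ck^2/\ell^2.$$
Apply Chebyshev's inequality on a geometric grid from $k_0$ to $s$, with ratio close to one. The grid has $O(\ell)$ points, so the total failure probability is $O(1/k_0+1/\ell)$. As $N_k$ is nondecreasing, the first assertion follows.

For the second, consider the joint factorial moments, of total order $r$, of the increments $N_k-N_{k-1}$, where $N_0=0$. By the density comparison, tuples without adjacent pairs contribute $q^r+o(1)$. There are at most $Cp^m\ell^{6r}$ tuples that contain an adjacent pair and have $m$ connected components. Keeping that pair and one index from each other component shows that each has probability $O(p^{-m-c})$. Their contribution vanishes. The factorial moments thus converge to those of independent Poisson variables with mean $q$. □

**Proof of Theorem 2.** Work on the event (15), and let $J$ be stable with $|J|=k$. Condition (5) gives $(x_i'P_J^\perp y)^2\le M\ell\hat\sigma_J^2$ for all $i$. Hence, for $|B|\le s$,
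$$\sum_{i\in B}(x_i'P_J^\perp\mu)^2\le2M|B|\ell\hat\sigma_J^2+2c^*\|P_{J\cup B}\varepsilon\|^2.\tag{25}$$

The vector $P_J^\perp\mu$ lies in the span of $X_{J\cup I}$ and is orthogonal to $X_J$. Taking $B=I$ and using (12), we get
$$\|P_J^\perp\mu\|^2\le Cs\ell(1+\hat\sigma_J^2).$$
On the other hand, $\hat\sigma_J^2\le C(1+\|P_J^\perp\mu\|^2/n)$ and $s\ell=o(n)$. It follows that $\hat\sigma_J^2\le C$ and $\|P_J^\perp\mu\|^2\le Cs\ell$. By (25), a nonempty $J$ belongs to $\mathscr D_k$ for a suitable constant $C_1$.

For every model of size at most $s$,
$$\mathrm{RSS}(J)\ge\|\varepsilon\|^2-\|P_{J\cup I}\varepsilon\|^2\ge\|\varepsilon\|^2-Cs\ell\ge n(1-\ell^{-2}).\tag{26}$$
So (4) implies (19) with $a_k=\lambda_k$. An interval (6) misses its target only if $|\zeta_{j,J}|\ge\lambda_k\hat\sigma_J$, which implies $j\in H(J)$. Lemma 4 now proves (8), and Lemma 5 gives (9).

The sequence $\Pi(k)/k$ is a reverse martingale with mean $q$. By Doob's inequality, $P\{\max_{k\le k_0}\Pi(k)/k\ge x\}\le q/x$. For $x>q$, combine (8) with the Poisson limit for $k\le k_0$ and the first assertion of Lemma 5 for $k>k_0$. This gives the first bound in (10), which is trivial for $x\le q$. The second follows by integrating $\min(1,q/x)$ over $(0,1)$. □

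**Proof of Theorem 3.** We first derive two bounds that do not use C3. Let $J$ be stable, with $k=|J|$ and $m=|I\setminus J|$. We have
$$P_J^\perp\mu=(P_{J\cup I}-P_J)y-(P_{J\cup I}-P_J)\varepsilon.$$
By (5), (12) and $\hat\sigma_J\le C$, the first term has squared norm at most $Cm\ell$. The second has squared norm $Q(I\setminus J,J\cup I)$. Apply (7) to the $2^d$ subsets of $I$, with size bound $k+d$. With probability tending to one, all stable models satisfy
$$c_*\Big(\sum_{j\in J\setminus I}b_{j,J}^2+\sum_{j\in I\setminus J}\beta_j^2\Big)\le\|P_J^\perp\mu\|^2\le Cm\ell+C(k+d)L.\tag{27}$$
Since $|u_{j,J}'\mu|\le|b_{j,J}|$, a variable with $|b_{j,J}|\le\delta_0\lambda_k/2$ belongs to $H(J)$. For $k\ge1$, (20) and (27) give
$$|J\setminus I|\le N_k+CkL^2/\ell+Cm+C(k+d)L/\ell.\tag{28}$$

Under C3, the left side of (27) is at least $c_*M_0^2m\ell$. For large $M_0$ this gives $m\le C(k+d)L/\ell$. As $d\le k+m$, we obtain $d\le2k$ and $m\le CkL/\ell$. This is the last assertion of the theorem, and (28) becomes
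$$|J\setminus I|\le N_k+CkL^2/\ell.\tag{29}$$

To prove (11), pass to a subsequence along which $d\to\infty$ or $d$ is constant. In the first case all stable models have $k\ge d/2\to\infty$, so (29) and Lemma 5 give the result.

Suppose $d$ is constant. For large $k_0$, (29) and Lemma 5 exclude stable models with $k>k_0$, except with arbitrarily small probability, because $|J\setminus I|\ge k-d$ and $q<1$. For $k\le k_0$ the remainder terms are eventually less than one. Then $I\subset J$ and $k-d\le N_k$.

In the Poisson limit, let $\tau$ be the largest $k\in\{1,\dots,k_0\}$ with $k-d\le\Pi(k)$, and put $\tau=1$ if there is none. Every such $k$ satisfies
$$(k-d)/k\le(\tau-d)/\tau\le\Pi(\tau)/\tau.$$
Since $\tau$ is a reverse stopping time, $E\{\Pi(\tau)/\tau\}=q$, as in Storey, Taylor and Siegmund (2004). Letting $k_0\to\infty$ proves (11). □

**Proof of Theorem 4.** Here $d=o(s)$ and $s\to\infty$. For any fixed $M$, (28) and Lemma 5 show that, with probability tending to one, no stable model has size in $[s/2,s]$. Additions are made only from models satisfying (4). Hence an addition from a size in $[s/2,s)$ is made from a model violating (5), and it decreases (3) by at least $(M-3)\ell/n$.

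Suppose the search reaches size $s$. Put $\Delta(J)=\mathrm{RSS}(J)-\mathrm{RSS}(I)$. We claim that $\Delta\le s\ell$ at some time no later than the first visit to size $\lceil s/2\rceil$. This is immediate if $d=0$. Otherwise, suppose that $\Delta>s\ell$ throughout that period. By (12),
$$\sum_{i\in I}(x_i'P_J^\perp y)^2\ge c_*\Delta(J),$$
so each addition multiplies $\Delta$ by at most $1-c_*/d$. A deletion increases $\Delta$ by at most $C\ell(1+\Delta/n)$, so it multiplies $\Delta$ by at most $1+C/s\le1+c_*/(2d)$.

There are at least $s/2$ additions and no more deletions than additions. Since $\Delta(\emptyset)=\|P_Iy\|^2\le p^C$, we get $\Delta\le p^Ce^{-c_*\ell^2/4}<1$. This contradiction proves the claim.

When $\Delta\le s\ell$, the criterion (3) is at most $\log\mathrm{RSS}(I)+Cs\ell/n$. By (26), it is at least $\log\mathrm{RSS}(I)-Cs\ell/n$ for all models of size at most $s$. These constants do not depend on $M$. But reaching size $s$ takes at least $\lfloor s/2\rfloor$ further additions, each decreasing (3) by $(M-3)\ell/n$. This is impossible for large $M$. So the search stays below size $s$, and its final model is stable by Remark 1(i). □

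**Proof of Theorem 5.** Consider the $\tilde p=p-d$ columns
$$\tilde x_j=P_I^\perp x_j/\|P_I^\perp x_j\|,\qquad j\notin I.$$
Their sparse eigenvalues are at least $c_*$ up to size $2s$ and at most $c^*/c_*$ up to size $s\ell^7$. Also $s\le\tilde p^{1-\gamma/2}$. So Lemma 4 applies to this design, with mean zero and $a_k=\sqrt{2\log\tilde p}$.

Let $J=I\cup R$, with $R$ nonempty and disjoint from $I$. For $j\in R$, the vector $u_{j,J}$ is the corresponding unit vector of the model $R$ in the new design, and $u_{j,J}'y=\zeta_{j,J}$. If no deletion from $R$ decreases BICP, then (26) gives
$$\zeta_{j,J}^2\ge(e^{2\ell/n}-1)\mathrm{RSS}(J)\ge2\ell(1-\ell^{-2})\quad\text{for all }j\in R.$$
Thus (19) holds and $H(R)=R$. The marginal count in (20) has expectation $O(\ell^{-1/2})$, so it is zero with probability tending to one. Then (20) reads $|R|\le C|R|L^2/\ell$, which is impossible for large $p$. □
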